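# On the Convergence and Optimal Retardation of Penalty-Free One-Shot Methods with Additional Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Walther, Gauger, and Richert extended the single-step one-shot method to design problems with additional equality constraints. Their coupled iteration contains two preconditioners and no penalty term. We determine what constant preconditioners can achieve locally, for a contractive state solver, $m$ design variables, and $p<m$ regular constraints. Positive definite preconditioners can make a KKT point linearly attracting if and only if it satisfies the second-order sufficient condition. No convexity is needed, but the multiplier step must be an ascent step. For problem classes defined by the reduced constraint Jacobian and by bounds on derivatives and curvature, the optimal worst-case retardation factor has the exact order $((m+p)/(m-p))^2$. For exact state and adjoint solves, we classify the attainable convergent iteration matrices up to similarity. This yields the least number of steps in which a linear-quadratic problem satisfying the second-order sufficient condition can be solved.

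## 1 Introduction

Design problems with a state $y\in\mathbb R^n$, a design $u\in\mathbb R^m$, and $p$ additional constraints can often be written as

$$\min_{y,u} f(y,u)\quad\text{s.t.}\quad G(y,u)=y,\quad h(y,u)=0, \tag{1}$$

where $G$ is one step of a slowly converging state solver. One-shot methods advance the state, the adjoint, and the design together [10, 11]. For problem (1), Walther, Gauger, and Richert [18] proposed the iteration

$$\begin{aligned}
y_{k+1}&=G(y_k,u_k), & u_{k+1}&=u_k-B^{-1}N_u(y_k,u_k,\lambda_k,\mu_k)^\top,\\
\lambda_{k+1}&=N_y(y_k,u_k,\lambda_k,\mu_k)^\top,\qquad & \mu_{k+1}&=\mu_k+D^{-1}h(y_k,u_k),
\end{aligned}\tag{2}$$

with $N=f+G^\top\lambda+h^\top\mu$. Their multiplier preconditioner is $\check B=-D$. They study a doubly augmented Lagrangian and leave the convergence of (2) itself aside. The study of this merit function was continued in [19] and extended to inequalities in [6]. Bosse [2] gave convergence conditions and a retardation analysis for a multistep variant in terms of the quality of given preconditioners.

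The penalty parameters of [18] occur only in the merit function. The iteration (2) therefore sees the Hessian $H$ of the plain Lagrangian with the state eliminated. Without additional constraints, $H$ is positive semidefinite at a minimizer. With them, it may have $p$ negative eigenvalues. This leads to the question of the present paper: *which points can be made attracting by the choice of $B$ and $D$ alone, and at what speed?*

For exact state and adjoint solves, (2) becomes the Arrow–Hurwicz method. Its standard local theory assumes that $H$ is positive definite [1, Prop. 5.4.2], and the semidefinite case is treated in [20]. The established remedy for indefinite $H$ is a penalty term or, equivalently, an extrapolated multiplier step [16]. Indefinite damping is known to be compatible with stability in mechanics, see [12] and the references there. Block diagonal preconditioners that produce few eigenvalues are classical as well [5, 14]. They contain $H$ as a block, so they are positive definite only if $H$ is.

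We obtain three results for constant preconditioners, assuming a contractive solver, regular constraints, and $1\le p<m$. To our knowledge, they are new also for the Arrow–Hurwicz method.

1. Symmetric positive definite $B$ and $D$ can make a KKT point linearly attracting exactly if it satisfies the second-order sufficient condition (Theorem 5.3).
2. Suppose that one pair $B,D$ must serve all problems with a given reduced constraint Jacobian and given bounds on derivatives and curvature. Then the optimal retardation factor has the order $q^2$, where $q=(m+p)/(m-p)$. For constraints on the design only and a sufficiently slow solver, the order is $q$ (Theorem 5.2).
3. Suppose that the second-order sufficient condition holds, that $H$ is known and has $m_+$ positive eigenvalues, and that state and adjoint are computed exactly. Then positive definite preconditioners can make the iteration matrix nilpotent. The least possible index is $\min\{2\lceil p/m_+\rceil+1,\ 2\lceil m/m_+\rceil\}$. This follows from a classification of all attainable convergent Jordan forms (Theorem 6.1 and Corollary 6.2).

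Section 2 fixes the assumptions, and Section 3 derives necessary conditions for convergence. The preconditioners are constructed in Section 4 and shown to be of optimal order in Section 5. Exact solves are the subject of Section 6. Section 7 concludes.

## 2 Problem Statement

The fixed points of (2) are the KKT points of (1). All derivatives are evaluated at one such point, $x$ stands for $(y,u)$, and all norms are Euclidean.

**Assumption 2.1 (Smoothness and contractivity).** *The functions $f$, $G$, and $h$ are twice continuously differentiable, and $\|G_y\|\le\rho<1$.*

For complex $z$ outside the spectrum of $G_y$, define

$$Y(z)=(zI-G_y)^{-1}G_u,\qquad
H(z)=\begin{pmatrix}Y(z)\\ I\end{pmatrix}^{\!\top}N_{xx}\begin{pmatrix}Y(z)\\ I\end{pmatrix},\qquad
C(z)=h_yY(z)+h_u .$$

Here $\top$ denotes the transpose without conjugation, and $*$ will denote the conjugate transpose. The matrices $H=H(1)$ and $C=C(1)$ are the Hessian of the Lagrangian and the Jacobian of $h$ after elimination of the state.

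**Assumption 2.2 (Regularity).** *One has $1\le p<m$, and $C\in\mathbb R^{p\times m}$ has rank $p$.*

Both assumptions are in force throughout. The rank condition follows from [18, Assumption 2.2]. The second-order sufficient condition reads

$$v^\top Hv>0\quad\text{for all }v\in\ker C\setminus\{0\}. \tag{3}$$

We abbreviate

$$\delta=1-\rho,\qquad r=m-p,\qquad q=\frac{m+p}{m-p}.$$

For real nonsingular $B$ and $D$, let $J$ be the Jacobian of (2) and $\operatorname{spr}(J)$ its spectral radius. We call the point *linearly attracting* if $\operatorname{spr}(J)<1$, which implies local linear convergence. The slowdown relative to the state solver is measured by the *retardation factor* $\delta/(1-\operatorname{spr}(J))$, compare [7]. It is set to $\infty$ if $\operatorname{spr}(J)\ge1$.

**Definition 2.3 (Problem classes).** *Fix $\rho\in[0,1)$, $\kappa\ge2$, and $C\in\mathbb R^{p\times m}$ with $CC^\top=I$. The class $\mathcal P$ consists of all problems, of any state dimension and with a distinguished KKT point, that satisfy Assumption 2.1, have the reduced constraint Jacobian $C$, and obey*

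$$\|G_u\|\le\kappa\delta,\qquad \|h_y\|\le\kappa,\qquad \|N_{xx}\|\le\kappa,\qquad v^\top Hv\ge\|v\|^2/\kappa\quad\text{on }\ker C .$$

*The subclass with $h_y=0$ is denoted by $\mathcal P_0$. For either class $\mathcal Q$, let $R(\mathcal Q)$ be the infimum over all nonsingular $B,D$ of the supremum over $\mathcal Q$ of the retardation factor.*

The bound on $G_u$ keeps the sensitivity $Y(1)$ bounded as $\rho\to1$. The normalization $CC^\top=I$ can always be achieved by multiplying $h$ by $(CC^\top)^{-1/2}$, which amounts to a congruence transformation of $D$. Hence every point satisfying (3) belongs to such a class.

We will also use the matrices

$$S(H,C)=\begin{pmatrix}H&C^\top\\-C&0\end{pmatrix},\qquad A=\operatorname{diag}(B,D)^{-1}S(H,C). \tag{4}$$

If $B^{-1}=TT^\top$ and $D^{-1}=VV^\top$ with square $T$ and $V$, then

$$\operatorname{diag}(T,V)^{-1}A\operatorname{diag}(T,V)=S(T^\top HT,\,V^\top CT). \tag{5}$$

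## 3 Necessary Conditions

The state and the adjoint can be eliminated from the eigenvalue problem, as was done by Griewank [10] for $p=0$.

**Proposition 3.1 (Characteristic equation).** *If $z$ is not an eigenvalue of $G_y$, then $\ker(zI-J)$ is isomorphic to the kernel of*

$$M(z)=\begin{pmatrix}(z-1)B+H(z)&C(z)^\top\\ C(z)&-(z-1)D\end{pmatrix}.$$

*Proof.* A vector $(y,u,\lambda,\mu)$ lies in $\ker(zI-J)$ if and only if

$$\begin{aligned}
zy&=G_yy+G_uu, & (1-z)Bu&=N_{uy}y+N_{uu}u+G_u^\top\lambda+h_u^\top\mu,\\
z\lambda&=N_{yy}y+N_{yu}u+G_y^\top\lambda+h_y^\top\mu,\qquad & (z-1)D\mu&=h_yy+h_uu .
\end{aligned}$$

The equations on the left determine $y$ and $\lambda$ from $(u,\mu)$. Substitution into those on the right gives $M(z)(u,\mu)=0$. □

The next proof counts inertia. For the corresponding obstruction in symmetric matrix splittings, see [21].

**Proposition 3.2 (Repelling directions).** *Let $B$ be symmetric positive definite, and let $D$ be symmetric and nonsingular with $\ell$ negative eigenvalues. If the restriction of $H$ to $\ker C$ has $k$ negative eigenvalues, then $J$ has at least $k+\ell$ eigenvalues in $(1,\infty)$, counted with multiplicity. If that restriction is singular, then $1$ is an eigenvalue of $J$.*

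*Proof.* The inertia of $M(1)$ is that of the restriction of $H$ to $\ker C$, with $p$ positive and $p$ negative eigenvalues added [9]. This proves the last claim and shows that $M(1)$ has $p+k$ negative eigenvalues.

On $[1,\infty)$, the matrix $M(z)$ is real, symmetric, and continuous. As $z\to\infty$, the matrix $M(z)/z$ tends to $\operatorname{diag}(B,-D)$, which is nonsingular and has $p-\ell$ negative eigenvalues. Thus $k+\ell$ of the ordered eigenvalues of $M(z)$ pass through zero, and Proposition 3.1 applies. □

Positive definite $B$ and $\check B$, as considered in [18, Section 5], correspond to $\ell=p$. With this sign, every KKT point is unstable for (2), and damping the whole step by a constant factor does not change this. The multiplier has to move in the ascent direction.

## 4 Construction of the Preconditioners

Condition (3) guarantees only $r$ directions of positive curvature, and these must damp $m+p$ variables. We attach a chain of about $q$ variables to each direction, using the following classical form of the Routh–Hurwitz criterion.

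**Lemma 4.1 (Schwarz form [15, 17]).** *Let $\chi$ be a real monic polynomial of degree $d$ whose zeros have positive real parts. Then $\chi$ is the characteristic polynomial of*

$$a\,e_1e_1^\top+\sum_{j=1}^{d-1}b_j\,(e_je_{j+1}^\top-e_{j+1}e_j^\top),\qquad a=\Delta_1,\quad b_j=\sqrt{\frac{\Delta_{j-2}\Delta_{j+1}}{\Delta_{j-1}\Delta_j}}, \tag{6}$$

*where $\Delta_1,\dots,\Delta_d>0$ are the Hurwitz determinants of $(-1)^d\chi(-s)$ and $\Delta_0=\Delta_{-1}=1$.*

When the odd indices are listed first, (6) takes the form $S(a\,e_1e_1^\top,C_\chi)$ with $C_\chi$ of size $\lfloor d/2\rfloor\times\lceil d/2\rceil$. Since (6) is nonsingular, $C_\chi$ has full row rank and $a\,e_1e_1^\top$ is positive definite on $\ker C_\chi$.

Equally spaced zeros give a resolvent bound that does not depend on $d$.

**Proposition 4.2 (Uniform resolvent bound).** *Let $S_d$ be the matrix (6) for the zeros $\sigma_j=1+\mathrm i(2j-d-1)$, $j=1,\dots,d$. Then $a=d$ and $\|C_\chi\|\le2d$, and for $\operatorname{Re}s\ge0$ one has*

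$$\|(sI+S_d)^{-1}\|\le5,\qquad \|(sI+S_d)^{-1}\sqrt d\,e_1\|\le\sqrt5 .$$

*Proof.* The trace gives $a=d$. Put $e=\sqrt d\,e_1$, and let $U=Q^*S_dQ$ be an upper triangular Schur form with diagonal $\sigma_1,\dots,\sigma_d$. Its Hermitian part is $(Q^*e)(Q^*e)^*$ and has unit diagonal. After multiplying the columns of $Q$ by phases, all entries of $Q^*e$ equal $1$. Hence $U_{ij}=2$ for $i<j$. The absolute row sums of the skew-Hermitian part of $U$ are at most $2(d-1)$, which bounds $\|C_\chi\|$.

Put $t_j=1/(s+\sigma_j)$. The matrix $(sI+U)^{-1}$ has the diagonal entries $t_j$, and for $i<j$ the entries

$$-2t_it_j\prod_{i<l<j}(1-2t_l).$$

Since $\operatorname{Re}(s+\sigma_l)\ge1$, we have $|t_l|\le1$ and $|1-2t_l|\le1$. The sum of $1/(1+x^2)$ over a grid of spacing $2$ is at most its maximum plus half its integral, so $\sum_j|t_j|^2\le1+\pi/2$. Estimating the off-diagonal part by its Frobenius norm yields

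$$\|(sI+U)^{-1}\|\le1+\sqrt2\,(1+\pi/2)<5 .$$

Finally, if $(\bar sI+S_d^\top)w=g$, then

$$|e^\top w|^2\le\operatorname{Re}s\,\|w\|^2+|e^\top w|^2=\operatorname{Re}w^*g\le5\|g\|^2 .$$

Taking adjoints gives the second bound. □

We now choose coordinates in which the normal directions have a small weight $\eta$. The chains then remain stable for every admissible Hessian.

**Proposition 4.3 (Robust damping).** *For $\alpha,\beta>0$ there is $\eta\in(0,1]$, depending only on $\alpha$ and $\beta$, with the following property. For every $C$ with $CC^\top=I$, there are real nonsingular $T$ and $V$ with*

$$\|T\|^2\le4q,\qquad\|V\|\le6q/\eta,\qquad\|V^\top CT\|\le6q,$$

*such that all eigenvalues of $S(T^\top WT,V^\top CT)$ have real part greater than $\eta^2$ whenever $W\in\mathbb C^{m\times m}$ satisfies*

$$\|W\|\le\beta,\qquad \operatorname{Re}v^*Wv\ge\alpha\|v\|^2\quad\text{for all }v\in\mathbb C^m\text{ with }Cv=0. \tag{7}$$

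*Proof.* After an orthogonal change of the design variables, $C=(0\ \ I_p)$. Write $p=k_1+\dots+k_r$ with $0\le k_i\le\lceil p/r\rceil$, and put $d_i=2k_i+1\le q+2\le3q$. Up to a permutation, the direct sum of the matrices $S_{d_i}$ is

$$S_0=S(E^\top E,C_0),\qquad E\in\mathbb R^{r\times m},\quad C_0\in\mathbb R^{p\times m},$$

where row $i$ of $E$ equals $\sqrt{d_i}\,e_1^\top$ in block $i$ and vanishes elsewhere. Proposition 4.2 gives $\|E\|^2\le3q$, $\|C_0\|\le6q$, and

$$\|(sI+S_0)^{-1}\|\le5,\qquad\left\|(sI+S_0)^{-1}\begin{pmatrix}E^\top\\0\end{pmatrix}\right\|\le\sqrt5\qquad(\operatorname{Re}s\ge0). \tag{8}$$

Factor $C_0=V_0^\top\Lambda$ with $V_0$ nonsingular and $\Lambda\Lambda^\top=I_p$, and define

$$T=\begin{pmatrix}E\\ \eta\Lambda\end{pmatrix},\qquad V=V_0/\eta .$$

The matrix $T$ is nonsingular because $\ker E\cap\ker C_0=\{0\}$. Moreover $V^\top CT=C_0$, and the three norm bounds hold.

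Suppose that $w=(v,\xi)$ is a unit eigenvector of $S(T^\top WT,C_0)$ with eigenvalue $\sigma$, where $\operatorname{Re}\sigma\le\eta^2$. Write $u=Tv=(u_1,u_2)$, so that $u_1=Ev$ and $\|u_2\|\le\eta$. Then

$$\eta^2\ge\operatorname{Re}\sigma=\operatorname{Re}u^*Wu\ge\alpha\|u_1\|^2-2\beta\eta\|u_1\|-\beta\eta^2 .$$

Hence $\|u\|\le c\eta$ with $c=c(\alpha,\beta)$. With $Wu=(g_1,g_2)$ and $s=\eta^2-\sigma$, the eigenvalue equation becomes

$$(sI+S_0)w=\eta^2w+\begin{pmatrix}E^\top(u_1-g_1)-\eta\Lambda^\top g_2\\0\end{pmatrix}.$$

Now (8) implies $1\le5\eta^2+\sqrt5(1+\beta)c\eta+5\beta c\eta^2$. This is false once $\eta$ is below a threshold depending only on $\alpha$ and $\beta$. □

## 5 The Optimal Retardation Factor

Let $\Pi=I-C^\top C$ be the orthogonal projector onto $\ker C$, where $CC^\top=I$. The lower bounds rest on a limit to what damping of rank $r$ can achieve when its strength is known only up to a factor of two. The estimate is in the spirit of the Bode–Fano bounds of network theory [4].

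**Proposition 5.1 (Limit of low-rank damping).** *Let $B$ and $D$ be nonsingular, $A_t=\operatorname{diag}(B,D)^{-1}S(t\Pi,C)$, and $\theta,\omega>0$. Suppose that for all $t\in[1/2,1]$, every eigenvalue $\sigma$ of $A_t$ satisfies*

$$\operatorname{Re}\sigma\ge\theta\,(|\sigma|^2+\omega^2).$$

*Then $\theta\omega\le2/q$.*

*Proof.* The polynomial $P(t)=\det(\omega I-A_t)$ has degree at most $r=\operatorname{rank}\Pi$. Conjugation by $\operatorname{diag}(I_m,-I_p)$ turns $A_t$ into $-A_{-t}$. Therefore $P(-t)=\det(\omega I+A_t)$, and in particular $P\not\equiv0$. For all but finitely many $t\in[1/2,1]$, summation over the eigenvalues of $A_t$ gives

$$\log\left|\frac{P(-t)}{P(t)}\right|=\sum_\sigma\log\left|\frac{\omega+\sigma}{\omega-\sigma}\right|
=\sum_\sigma\operatorname{artanh}\frac{2\omega\operatorname{Re}\sigma}{\omega^2+|\sigma|^2}\ge2\theta\omega(m+p).$$

On the other hand, each zero $\zeta$ of $P$ contributes to the left-hand side the term

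$$\log\frac{|t+\zeta|}{|t-\zeta|}\le\log\left(1+\frac2{|t-\operatorname{Re}\zeta|}\right).$$

The mean of this bound over $[1/2,1]$ is at most

$$4\int_0^{1/4}\log(1+2/x)\,dx=18\log3-24\log2<4 .$$

Hence $2\theta\omega(m+p)\le4r$. □

**Theorem 5.2 (Optimal retardation).** *For the classes of Definition 2.3, there is a constant $c(\kappa)$ depending only on $\kappa$ such that*

$$\frac{q^2}{24}\le R(\mathcal P)\le c(\kappa)\,q^2,\qquad
\max\left\{\frac q2,\frac{\delta q^2}{16}\right\}\le R(\mathcal P_0)\le c(\kappa)\max\{q,\delta q^2\}.$$

*The upper bounds are achieved by symmetric positive definite $B$ and $D$.*

*Proof.* **Upper bounds.** All constants $c_i$ depend only on $\kappa$. For $|z|\ge1-\delta/2$, we have $\|(zI-G_y)^{-1}\|\le2/\delta$, $\|Y(z)\|\le2\kappa$, and

$$Y(z)-Y(1)=-(z-1)(zI-G_y)^{-1}Y(1).$$

Consequently,

$$\|H(z)-H\|\le c_0|z-1|/\delta,\qquad C(z)=C+(z-1)\Gamma,\qquad\|\Gamma\|\le2\kappa^2/\delta, \tag{9}$$

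where $\Gamma=-h_y(zI-G_y)^{-1}Y(1)$. Also $\|H\|\le\kappa(1+\kappa^2)$.

Take $\eta$, $T$, and $V$ from Proposition 4.3 for $\alpha=1/(2\kappa)$ and $\beta=\kappa(1+\kappa^2)+1$. Set

$$B^{-1}=\varepsilon TT^\top,\qquad D^{-1}=\varepsilon VV^\top,\qquad
\varepsilon=\begin{cases}\varepsilon_0\,\delta/q^2&\text{for }\mathcal P,\\ \varepsilon_0\min\{\delta/q,\,1/q^2\}&\text{for }\mathcal P_0,\end{cases}$$

where $\varepsilon_0\in(0,1]$ will depend only on $\kappa$. In both cases

$$\varepsilon\le\varepsilon_0\delta/q,\qquad\varepsilon\le\varepsilon_0/q^2,\qquad\|D^{-1}\|\,\|\Gamma\|\le72\kappa^2\varepsilon_0/\eta^2, \tag{10}$$

since $\Gamma=0$ on $\mathcal P_0$.

Suppose that $z=1-\varepsilon\sigma$ is an eigenvalue of $J$ with $|z|\ge1-\varepsilon\eta^2/2$. Then $|z|\ge1-\delta/2$, and $M(z)$ has a null vector $(u,\mu)\neq0$. The substitution $\nu=\mu-D^{-1}\Gamma u$ turns $M(z)(u,\mu)=0$ into

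$$(z-1)Bu+Wu+C^\top\nu=0,\qquad(z-1)D\nu=Cu,$$

with

$$W=H(z)+C^\top D^{-1}\Gamma+\Gamma^\top D^{-1}C+(z-1)\Gamma^\top D^{-1}\Gamma .$$

Thus the entire lag of the solver acts as a perturbation of the Hessian. By the similarity (5), $\sigma$ is an eigenvalue of $S(T^\top WT,V^\top CT)$. From (9), (10), and the norm bounds of Proposition 4.3, we obtain

$$\|W-H\|\le c_1\varepsilon_0(1+|\sigma|/q),\qquad|\sigma|\le4q\|W\|+6q .$$

If $c_1\varepsilon_0\le1/8$, these inequalities imply $|\sigma|\le c_2q$ with $c_2=8\beta+13$. Decrease $\varepsilon_0$ until $c_1\varepsilon_0(1+c_2)\le1/(2\kappa)$ and $\varepsilon_0c_2^2\le\eta^2$. Then $W$ satisfies (7), so $\operatorname{Re}\sigma>\eta^2$ and

$$|z|^2=1-2\varepsilon\operatorname{Re}\sigma+\varepsilon^2|\sigma|^2<1-2\varepsilon\eta^2+\varepsilon\varepsilon_0c_2^2\le1-\varepsilon\eta^2 .$$

This contradicts the choice of $z$. The retardation factor is therefore at most $2\delta/(\varepsilon\eta^2)$, which gives both upper bounds.

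**Lower bound for $\mathcal P$.** Let $B$ and $D$ be nonsingular with $\operatorname{spr}(J)\le1-\gamma$ on the whole class, where $\gamma\in(0,1]$. For $t\in[1/2,1]$ and $n=m$, consider

$$G=\rho y+\delta u,\qquad h=C(2y-u),\qquad f=t\left(y^\top\Pi u-\tfrac12u^\top\Pi u\right).$$

The origin is a KKT point, $\|h_y\|=2$, and $\|N_{xx}\|<2$. With $s=z-1$, one finds

$$H(z)=\frac{\delta-s}{\delta+s}\,t\Pi,\qquad C(z)=\frac{\delta-s}{\delta+s}\,C .$$

Hence these problems belong to $\mathcal P$. Let $\sigma$ be an eigenvalue of the nonsingular matrix $A_t$, and let $s_1,s_2$ with $|s_1|\le|s_2|$ be the roots of

$$s(\delta+s)+\sigma(\delta-s)=0 .$$

Neither root equals $0$ or $-\delta$. By Proposition 3.1, both $1+s_1$ and $1+s_2$ are eigenvalues of $J$, so $\operatorname{Re}s_i\le-\gamma$. The roots satisfy

$$s_1s_2=\sigma\delta,\qquad(\delta-s_1)(\delta-s_2)=2\delta^2,\qquad\frac1\sigma=\frac1\delta-\frac1{s_1}-\frac1{s_2}.$$

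The second identity gives $|s_2|\ge(\sqrt2-1)\delta$, and the first then gives $|s_1|^2\le6|\sigma|^2$. The third yields

$$\operatorname{Re}\sigma=|\sigma|^2\operatorname{Re}\frac1\sigma\ge|\sigma|^2\left(\frac1\delta+\frac\gamma{|s_1|^2}\right)\ge\frac{|\sigma|^2}\delta+\frac\gamma6 .$$

Proposition 5.1 with $\theta=1/\delta$ and $\omega^2=\gamma\delta/6$ shows that $\gamma\le24\delta/q^2$.

**Lower bounds for $\mathcal P_0$.** Now let $\operatorname{spr}(J)\le1-\gamma$ on $\mathcal P_0$. First take $G=\rho y$, $h=Cu$, and $f=\frac t2u^\top\Pi u$. For each eigenvalue $\sigma$ of $A_t$, the number $1-\sigma$ is an eigenvalue of $J$. Thus $|1-\sigma|^2\le1-\gamma$, that is, $\operatorname{Re}\sigma\ge(|\sigma|^2+\gamma)/2$. Proposition 5.1 gives $\gamma\le16/q^2$.

Next let the columns of $Z$ be an orthonormal basis of $\ker C$, and take $n=r$, $G=\rho y+\delta Z^\top u$, $h=Cu$, and $f=\frac12\|y\|^2$. Then $H=\Pi$ and $N_{uu}=0$, so $\operatorname{tr}(I-J)=2r\delta$. All $2r+m+p$ eigenvalues of $I-J$ have real part at least $\gamma$. Hence $\gamma\le2\delta/q$. □

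For fixed $\kappa$, the retardation thus stays bounded exactly as long as $p/m$ stays away from $1$. In the common case $p\le m/2$, it is bounded independently of $n$, $m$, $p$, and $\rho$. The examples for the lower bounds have $H\succeq0$, and they apply to arbitrary nonsingular preconditioners. So the order in $q$ is affected neither by negative curvature nor by the restriction to positive definite $B$ and $D$.

**Theorem 5.3 (Attracting points).** *Under Assumptions 2.1 and 2.2, the following statements about a KKT point are equivalent.*

*(i) It satisfies the second-order sufficient condition (3).*

*(ii) It is linearly attracting for some symmetric positive definite $B$ and $D$.*

*(iii) It is linearly attracting for some symmetric positive definite $B$ and some symmetric nonsingular $D$.*

*Every $D$ as in (iii) is positive definite.*

*Proof.* Under (i), the problem belongs to a class $\mathcal P$ after normalizing $h$, and Theorem 5.2 gives (ii). Clearly (ii) implies (iii). Proposition 3.2 shows that (iii) implies (i) and $D\succ0$. □

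## 6 Exact Solves and Finite Termination

If the state and adjoint equations are solved exactly in each step, the resulting iteration for $(u,\mu)$ has the Jacobian $I-A$, with $A$ from (4). We now allow $B$ and $D$ to depend on $H$. Linear attraction forces the spectrum of $A$ into the open right half-plane, so the next theorem covers all linearly convergent choices. Its necessity part uses analytic eigenvalue branches, as in the theory of symmetric matrix polynomials [8, 13]. The perturbation step in the sufficiency part follows the Jacobian method of [3].

**Theorem 6.1 (Attainable Jordan forms).** *Let (3) hold, and let $m_+$ be the number of positive eigenvalues of $H$. Let $X$ be a real matrix of order $m+p$ whose eigenvalues have positive real parts. Then $X$ is similar to $A$ for some symmetric positive definite $B$ and $D$ if and only if $X$ is similar to a direct sum of at most $m_+$ real companion matrices, exactly $m-p$ of which have odd order.*

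*Proof.* **Sufficiency.** By (3), $\mathbb R^m$ is the direct sum of $\ker C$ and its $H$-orthogonal complement, and $C$ is invertible on the latter. Hence a transformation $(H,C)\mapsto(T^\top HT,V^\top CT)$ leads to the pair $(\operatorname{diag}(I_r,\Sigma),(0\ \ I_p))$, where $\Sigma$ is diagonal with entries in $\{1,0,-1\}$. Any two full-rank pairs of the same size that satisfy (3) and have Hessians of equal inertia are therefore equivalent. By (5), it suffices to construct one such pair $(H',C')$ with $S(H',C')$ similar to $X$.

Let the companion matrices have the characteristic polynomials $\chi_i$ of degrees $d_i$. Since exactly $r$ degrees are odd,

$$\sum_i\lceil d_i/2\rceil=m,\qquad\sum_i\lfloor d_i/2\rfloor=p .$$

Distribute the signs of the $m$ eigenvalues of $H$ into groups of sizes $\lceil d_i/2\rceil$, so that each group begins with $+1$. This is possible because there are at most $m_+$ groups.

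Consider one polynomial $\chi$ of degree $d$ and its group $(1,\iota_2,\dots,\iota_k)$. By Lemma 4.1, the map from $(a,b_1,\dots,b_{d-1})$ to the $d$ coefficients of the characteristic polynomial of (6) has a smooth right inverse near $\chi$. Its Jacobian is therefore nonsingular. Replace the leading block $a\,e_1e_1^\top$ in $S(a\,e_1e_1^\top,C_\chi)$ by

$$\operatorname{diag}(a,\tau\iota_2,\dots,\tau\iota_k).$$

For small $\tau>0$, the implicit function theorem provides nearby values of $a$ and $b_j$ that restore the characteristic polynomial $\chi$. Full row rank and definiteness on the kernel persist, and the leading block now has the prescribed inertia. In the original ordering, the matrix is tridiagonal with nonzero subdiagonal. It is thus similar to the companion matrix of $\chi$. The direct sum over all $i$ yields $(H',C')$.

**Necessity.** We distribute the Jordan blocks of $A$ among $m_+$ boxes. If $A(u,\mu)=\sigma(u,\mu)$, then

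$$u^*Hu=\operatorname{Re}\sigma\,(u^*Bu+\mu^*D\mu).$$

Each eigenspace therefore projects injectively onto a subspace on which $H$ is positive definite, and has dimension at most $m_+$. Put the blocks of each nonreal eigenvalue into distinct boxes, each block together with its conjugate. This adds an even order to every box.

For $\sigma>0$, consider the symmetric matrix

$$F(\sigma)=H-\sigma B-\sigma^{-1}C^\top D^{-1}C .$$

By Rellich's theorem, $F$ has an analytic orthogonal diagonalization on $(0,\infty)$, with analytic eigenvalue branches $\varphi_1,\dots,\varphi_m$ [8]. Block elimination transforms $A-\sigma I$ into $\operatorname{diag}(F(\sigma),I_p)$ by factors that are analytic and invertible for $\sigma\ne0$. Such factors preserve the local Smith form [8]. Hence the sizes of the Jordan blocks of $A$ at $\sigma_0>0$ are the orders of the zeros of the branches at $\sigma_0$.

The branches have three properties.

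- At most $m_+$ of them are nonnegative at any point, since $F(\sigma)\prec H$.
- Exactly $r$ are positive for small $\sigma$. Indeed, $F(\sigma)$ is then positive definite on $\ker C$, while $\sigma F(\sigma)\to-C^\top D^{-1}C$, which has $p$ negative eigenvalues.
- None is positive for large $\sigma$.

Let $\sigma$ increase from $0$ to $\infty$, and let each currently positive branch occupy its own box. At an eigenvalue $\sigma_0$, assign distinct free boxes to the branches that reach zero from below. The first property guarantees that there are enough. Each vanishing branch puts its Jordan block into its box, and releases the box if it is negative just after $\sigma_0$.

Across $\sigma_0$, a box changes between occupied and free exactly if it receives a block of odd size. Initially $r$ boxes are occupied, and finally none. Thus exactly $r$ boxes have odd total order. Each box is closed under conjugation and contains at most one block per eigenvalue. The content of each nonempty box is therefore similar to a real companion matrix. □

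**Corollary 6.2 (Least number of steps).** *Let (3) hold. The least $d$ for which $(I-A)^d=0$ with some symmetric positive definite $B$ and $D$ is*

$$d_*=\min\left\{2\left\lceil\frac p{m_+}\right\rceil+1,\ \ 2\left\lceil\frac m{m_+}\right\rceil\right\}.$$

*Proof.* By Theorem 6.1, the attainable Jordan forms with the single eigenvalue $1$ consist of $r$ blocks of sizes $2k_i+1$ and $m_+-r$ blocks of sizes $2k_i$. Here $k_i\ge0$, empty blocks are allowed, and $\sum_ik_i=p$.

All sizes are at most $2k+1$ exactly if all $k_i\le k$. This can be arranged if and only if $km_+\ge p$. For $k\ge1$, all sizes are at most $2k$ exactly if, in addition, $k_i\le k-1$ for the odd blocks. This can be arranged if and only if $km_+-r\ge p$, that is, $km_+\ge m$. □

For quadratic $f$ and affine $G$ and $h$, the iteration with exact solves then reaches the solution from every starting point within $d_*$ steps. For nonlinear problems, it is locally $d_*$-step superlinearly convergent. One has $d_*=2$ exactly if $H\succ0$, and $d_*\le3$ whenever $p\le m/2$.

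As an example, minimize $\frac12u_1^2-u_2^2$ subject to $u_2=0$. For every diagonal $B\succ0$ and every $D$, the $(u_2,\mu)$ block of $A$ has negative trace, so the solution is unstable. In contrast,

$$B=\begin{pmatrix}5&8\\8&13\end{pmatrix},\quad D=1\qquad\text{give}\qquad A=\begin{pmatrix}13&16&-8\\-8&-10&5\\0&-1&0\end{pmatrix},$$

whose characteristic polynomial is $(\sigma-1)^3$.

## 7 Conclusion and Outlook

For a contractive solver and $p<m$ regular constraints, the single-step one-shot iteration needs neither convexity nor a penalty term to converge locally. With an ascent step for the multiplier, positive definite preconditioners yield linear attraction precisely at the points satisfying the second-order sufficient condition. On the classes $\mathcal P$, the best worst-case retardation has the order $((m+p)/(m-p))^2$. With exact solves, the attainable convergent Jordan forms depend only on $m$, $p$, and $m_+$.

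These results are local, and the construction uses the reduced constraint Jacobian at the solution. The lower bounds concern the iteration (2) with constant preconditioners. They do not cover penalized steps or preconditioners that vary from step to step. The best dependence on $\kappa$ remains open, as does an efficient way to update $B$ and $D$ along the iteration.
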